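\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{L\'evy Area and Self-Consistent Drift Estimation for fOU Processes via the Angle between Past and Future}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rough path estimator of Qian and Xu for the drift matrix of a fractional Ornstein-Uhlenbeck process uses an It\^o correction that depends on the drift itself. It therefore defines a nonlinear matrix equation. We ask whether this equation determines a drift, and whether iteration finds it. For $H\le\frac12$ and unit volatility, we prove that it has exactly one stable solution whenever $|X_T|<T^H$, in every dimension and at every horizon $T$. The threshold is sharp. For large $T$ the iteration contracts near the solution, with limiting rate $|1-2H|$ for symmetric drifts. The supremum of the rate over all stable drifts in all dimensions is exactly $|\cos\pi H|$. We also give a convergent scheme that needs no initial guess. The resulting estimator is strongly consistent for every stable drift, and asymptotically normal for $\frac14<H<\frac34$. A version based on discrete samples is strongly consistent for all $H\in(0,1)$.
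\end{abstract}

\noindent{\bf Keywords}. FOU processes, L\'evy area, Fixed point estimator, Moment problem, Helson-Szeg\H{o} angle, High-frequency data.

\medskip
\noindent{\bf MSC[2020]}: 60G22, 60L20, 62F12, 62M09, 15A24.

\section{Introduction}

Least squares estimation of a drift works because a certain stochastic integral has mean zero. When the noise has memory, an integral with this property differs from the pathwise one by a correction, and the correction involves the unknown parameter. Much of the least squares theory for fractional models thus concerns quantities which an observer of the path cannot evaluate.

We study this difficulty for the fractional Ornstein-Uhlenbeck (fOU) process
\begin{equation}\label{sde}
dX_t=-\Gamma X_t\,dt+dB_t,\qquad X_0=x_0\in\R^d .
\end{equation}
Here $B$ is a $d$-dimensional fractional Brownian motion (fBM) with known Hurst parameter $H$. The real matrix $\Gamma$ is \emph{stable}, meaning that its eigenvalues have positive real parts. A known invertible volatility $\Sigma$ is removed by passing to $\Sigma^{-1}X$. This replaces $\Gamma$ by $\Sigma^{-1}\Gamma\Sigma$, so non-symmetric drifts arise even from symmetric interactions.

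For $d=1$, Hu and Nualart \cite{HN} and Hu, Nualart and Zhou \cite{HNZ} analysed the least squares estimator together with a computable substitute based on $\int X^2dt$. Chen, Hu and Wang \cite{CHW} studied least squares for a complex drift. Qian and Xu \cite{QX} treated symmetric $\Gamma$ in any dimension for $\frac13<H\le\frac12$, by means of an It\^o rough path over $X$. They point out that their lift depends on $\Gamma$, and they suggest reading their formula as an equation to be solved by iteration \cite[Remarks 4.8 and 5.2]{QX}. That equation is
\begin{equation}\label{main}
G\,C_T+S_T=\psi_T(G^*),\qquad C_T=\frac1T\int_0^TX_tX_t^*\,dt,\quad S_T=\frac1T\int_0^T(\circ dX_t)X_t^*,
\end{equation}
where $*$ is transposition and $\psi_T$ is the entire function (\ref{psiT}) below. Their theorems concern the result of inserting the true drift on the right hand side. Our question is whether (\ref{main}) itself determines a stable matrix $G$, and what governs the iteration.

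Fixed point estimators of this kind were developed by Marie \cite{Ma} and by Amorino, Coutin and Marie \cite{ACM}. They allow nonlinear equations, but the parameter is scalar, many copies of the process are observed, and the contraction comes from a smallness condition on $T$. General stable matrices can also be estimated from the likelihood, which requires a fractional transform of the whole path; see Marushkevych and Wallbrink \cite{MW}. Neither approach says whether (\ref{main}) is solvable.

Our answer has four parts. First, for $H\le\frac12$ there is exactly one stable solution as soon as $|X_T|<T^H$, however large or small $T$, $d$ and the L\'evy area may be (Theorem \ref{fixedT}). Beyond this threshold both existence and uniqueness can fail. Second, the long time contraction rate is at most $|\cos\pi H|$, and no smaller constant works in all dimensions, although symmetric drifts give $|1-2H|$ (Theorem \ref{rate}). Third, for normal $\Gamma$ and large $T$ the iteration converges from any given start $G_0$ with $G_0+G_0^*>0$. For other drifts it may leave the stable matrices, and we repair this by switching on the area gradually (Theorem \ref{normal}, Propositions \ref{fail} and \ref{scheme}). Fourth, the solution is a strongly consistent estimator, with a central limit theorem for $\frac14<H<\frac34$ (Theorems \ref{consistent}, \ref{clt} and \ref{discrete}).

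Two ideas are borrowed. When $S_T$ is skew-symmetric, (\ref{main}) turns out to be a continuous time relative of the spectral moment problems with a scalar prior in systems theory. Their unique solvability, and the use of properness and continuation to study them, go back to \cite{BLGM,BLN,FPZ}; see \cite{ZB} for existence with bounded and coercive matrix priors. In our problem the prior is unbounded or not coercive, and the endpoint $X_T$ makes it matrix valued. We obtain uniqueness and contraction together from one inequality. Its proof uses the device of Helson and Szeg\H{o} \cite{HS}, which is to subtract an analytic function from a spectral weight. The constant $|\cos\pi H|$ is the cosine of the angle between the past and the future of fractional noise. Its value is classical in the theory of singular integrals with power weights \cite{GK}.

Section \ref{s2} sets up the equation and studies the It\^o correction. Section \ref{s3} solves the equation at a fixed horizon, and Section \ref{s4} analyses the limiting iteration. Sections \ref{s5} and \ref{s6} treat the estimator for continuous and for high-frequency observations.

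\section{Rough paths and the estimating equation}\label{s2}

\subsection{Notation}

We write $M^*$ for the conjugate transpose of a matrix, $|M|$ for its Hilbert-Schmidt norm and $\|M\|$ for its operator norm. Inequalities between Hermitian matrices are in the sense of quadratic forms. Matrices are real unless otherwise stated. For $C>0$ put
\[
\langle E,E'\rangle_C=\tr(ECE'^*),\qquad \|E\|_C^2=\langle E,E\rangle_C .
\]
Let $\cH$ be the open set of stable $d\times d$ matrices, and let $R_G(\omega)=(G+i\omega)^{-1}$. Functions of matrices are defined by the holomorphic functional calculus on $\C_+=\{\re z>0\}$. Integrals without limits are over $\R$, and $k,K$ in estimates are positive constants that may change. Throughout,
\[
\alpha=1-2H,\qquad c=H\int_0^\infty s^{2H-1}e^{-s}ds,\qquad \psi_\infty(z)=cz^\alpha,\qquad \theta_H=\frac{\pi|\alpha|}2 .
\]
Note that $\sin\theta_H=|\cos\pi H|$.

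\subsection{The equation and its iteration}

For $H>\frac14$, fBM has a canonical geometric rough path lift. Its second level is the limit of the iterated integrals of mollifications of $B$, in $L^2$ and uniformly on compact time intervals; see \cite{CQ} and \cite[Chapter 15]{FV}. Since $X-B$ is continuously differentiable, this defines $S_T$, and
\begin{equation}\label{sym}
S_T+S_T^*=\frac1T(X_TX_T^*-x_0x_0^*)\le\frac{|X_T|^2}{T}I .
\end{equation}
The skew part of $S_T$ is the L\'evy area per unit time. Also $C_T>0$ almost surely, because the path does not lie in a hyperplane.

The It\^o integral $\int_0^TX\otimes dX$ of \cite{QX} is the Stratonovich integral $TS_T^*$ minus $T\psi_T(\Gamma)$, where
\begin{equation}\label{psiT}
\psi_T(z)=\frac HT\int_0^Te^{-zs}s^{2H-1}\bigl(1+z(T-s)\bigr)ds ;
\end{equation}
see the proofs of Proposition 4.4 and Corollary 4.5 there. Their estimator is therefore
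\begin{equation}\label{FT}
\widetilde\Gamma_T=F_T(\Gamma),\qquad\text{where}\quad F_T(G)=\bigl(\psi_T(G^*)-S_T\bigr)C_T^{-1}.
\end{equation}
The map $F_T$ is computable from the data, and its fixed points are the solutions of (\ref{main}). It does not preserve symmetry, so we work in $\cH$ even when $\Gamma$ is symmetric.

\subsection{The It\^o correction as a sectorial function}

For $0\le\theta<\frac\pi2$, let $\cS_\theta$ be the class of functions $\psi$ that are holomorphic on $\C_+$, real on $(0,\infty)$ and continuous on $\overline{\C}_+\setminus\{0\}$, and that satisfy
\[
|\arg\psi(z)|\le\theta,\qquad K^{-1}m(z)^{-\gamma}\le|\psi(z)|\le Km(z)^{\gamma},\qquad m(z)=\max(|z|,|z|^{-1}),
\]
for some $K$ and some $\gamma\in(0,1)$. The \emph{weight} of $\psi$ is the even positive function $w(\omega)=\pi^{-1}\re\psi(i\omega)$. For example $\psi_\infty\in\cS_{\theta_H}$. Its weight
\[
w_\infty(\omega)=\pi^{-1}c\sin(\pi H)|\omega|^{1-2H}
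\]
is the spectral density of the fractional noise $dB$.

\begin{lem}\label{cauchy}
Let $\psi\in\cS_\theta$. If $h$ is rational, has no pole in $\overline\C_+$ and is $O(z^{-2})$ at infinity, then $\int h(i\omega)\psi(i\omega)d\omega=0$. Moreover, for every complex matrix $G$ with spectrum in $\C_+$,
\begin{equation}\label{rep}
\psi(G)=\frac12\int\bigl(R_G(\omega)+R_G(-\omega)\bigr)w(\omega)\,d\omega .
\end{equation}
\end{lem}
\begin{proof}
Close the contour in $\C_+$. The arcs at $0$ and $\infty$ contribute nothing since $\gamma<1$. This gives the first claim. Applied to $\zeta\mapsto z\psi(\zeta)/(z^2-\zeta^2)$, with $z\in\C_+$, it gives $\int z(z^2+\omega^2)^{-1}\psi(i\omega)d\omega=\pi\psi(z)$. As $\im\psi(i\omega)$ is odd, (\ref{rep}) holds for scalars. The integral converges locally uniformly in $z$, so (\ref{rep}) holds for matrices.
\end{proof}

The next lemma identifies the correction at a finite horizon as a Fej\'er mean of $\psi_\infty$. Let $\Phi_T(y)=(1-\cos Ty)/(\pi Ty^2)$, the probability density with Fourier transform $(1-|s|/T)_+$.

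\begin{lem}\label{fejer}
(i) For $z\in\C_+$,
\[
\psi_T(z)=\int\Phi_T(y)\psi_\infty(z+iy)\,dy,\qquad |\psi_T(z)-\psi_\infty(z)|\le c|\alpha|(\re z)^{\alpha-1}T^{-1}.
\]
(ii) Let $H\le\frac12$ and $0\le\xi<1$. Then $\psi_T-\frac\xi2T^{2H-1}\in\cS_\theta$, where $\tan\theta=\tan\theta_H/(1-\xi)$.

\noindent(iii) Let $H>\frac12$. Then $\psi_T\in\cS_{\theta_H}$. Uniformly in $T\ge1$ and $z\in\overline\C_+$, we have $\re\psi_T(z)\ge k(1+|z|)^\alpha$, and $|\psi_T(z)|\le K$ if $|z|\ge2$.
\end{lem}
\begin{proof}
For $\alpha=0$ we have $\psi_T=\psi_\infty=\frac12$, so let $\alpha\neq0$. With $\chi(s)=(1-s/T)_+e^{-zs}$, integration by parts gives
\begin{equation}\label{levy}
\psi_T(z)=-H\int_0^\infty s^{-\alpha}\chi'(s)ds=H\alpha\int_0^\infty\bigl(\mathbf 1_{\alpha>0}-\chi(s)\bigr)s^{-1-\alpha}ds .
\end{equation}
The same formula with $\chi(s)=e^{-zs}$ represents $\psi_\infty$. Fubini's theorem yields the identity in (i), and $1-(1-s/T)_+\le s/T$ yields the estimate. A sector is convex, so $\psi_T$ maps $\overline\C_+$ into the closed sector of half-angle $\theta_H$.

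If $\alpha>0$, then (\ref{levy}) shows that $\re\psi_T(z)\ge\psi_T(0)=\frac12T^{2H-1}$ on $\overline\C_+$. Hence
\[
\re\psi_T-\xi\psi_T(0)\ge(1-\xi)\re\psi_T\ge(1-\xi)\psi_T(0).
\]
By (i), $|\psi_T(z)|\le c|z|^\alpha+c\int\Phi_T(y)|y|^\alpha dy$. This proves (ii).

If $\alpha<0$, then $|\psi_T|\le\psi_T(0)$ by (\ref{levy}). Keeping only $|y|\le1$ in (i), we get
\[
\re\psi_T(z)\ge c\cos\theta_H\,(1+|z|)^\alpha\int_{-T}^T\Phi_1(y)dy .
\]
Finally let $|z|\ge2$ and $T\ge1$. The set where $|z+iy|\ge1$ contributes at most $c$ to the integral in (i). On its complement $|y|\ge1$, so $\Phi_T(y)\le1$, and the contribution is at most $2c/(1+\alpha)$.
\end{proof}

\section{Solvability at a fixed horizon}\label{s3}

\subsection{A two-point inequality}

In this subsection fix $\psi\in\cS_\theta$ with weight $w$, a matrix $C>0$ and a matrix $S$. Consider
\begin{equation}\label{abs}
GC+S=\psi(G^*),\qquad F(G)=(\psi(G^*)-S)C^{-1},
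\end{equation}
and define $C_\psi(G)=\int R_GR_G^*\,w\,d\omega>0$ for $G\in\cH$.

\begin{lem}\label{lyap}
For $G\in\cH$ we have $GC_\psi(G)+C_\psi(G)G^*=\psi(G)+\psi(G^*)$. If $G$ solves (\ref{abs}), then
\begin{equation}\label{compare}
C=C_\psi(G)-\frac1{2\pi}\int R_G(S+S^*)R_G^*\,d\omega ,
\end{equation}
and for each eigenvalue $\lambda$ of $G$ there is a unit vector $u\in\C^d$ with
\begin{equation}\label{eig}
\bar\lambda\,u^*Cu+u^*Su=\psi(\lambda).
\end{equation}
\end{lem}
\begin{proof}
With $R=R_G$ we have $GRR^*+RR^*G^*=R+R^*$. Integrate and use (\ref{rep}). If $G$ solves (\ref{abs}), adding the transposed equation shows that $Y=C_\psi(G)-C$ satisfies $GY+YG^*=S+S^*$. The only solution is $Y=\int_0^\infty e^{-tG}(S+S^*)e^{-tG^*}dt$, and Plancherel's theorem gives (\ref{compare}). For (\ref{eig}), take $G^*u=\lambda u$ and multiply (\ref{abs}) by $u^*$ and $u$.
\end{proof}

\begin{lem}\label{two}
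Let $G_1,G_2\in\cH$ and define $b(E,E')=-\int\tr(ER_{G_1}E'R_{G_2})\,w\,d\omega$. Then
\begin{gather}
\langle F(G_1)-F(G_2),E'\rangle_C=b(G_1-G_2,E'),\label{diff}\\
|b(E,E')|\le\sin\theta\,\|E\|_{C_\psi(G_1)}\|E'\|_{C_\psi(G_2)}.\label{HS}
\end{gather}
\end{lem}
\begin{proof}
The left side of (\ref{diff}) equals $\tr\bigl(E'(\psi(G_1)-\psi(G_2))\bigr)$. So (\ref{diff}) follows from (\ref{rep}) and $R_{G_1}-R_{G_2}=-R_{G_2}(G_1-G_2)R_{G_1}$.

The trace in the definition of $b$ is $h(i\omega)$ with $h$ as in Lemma \ref{cauchy}. We may therefore replace $w$ by $w-\pi^{-1}\cos^2\theta\,\psi(i\omega)$. Writing $\psi(i\omega)=\pi w(1+i\tau)$ with $|\tau|\le\tan\theta$, the modulus of this new weight is
\[
w\,|\sin^2\theta-i\tau\cos^2\theta|\le w\sin\theta .
\]
Now apply the Cauchy-Schwarz inequality and $\int|ER_G|^2w\,d\omega=\|E\|^2_{C_\psi(G)}$.
\end{proof}

In particular, the derivative of $F$ at $G\in\cH$ is self-adjoint for $\langle\cdot,\cdot\rangle_C$, with
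\begin{equation}\label{DF}
\langle DF(G)E,E'\rangle_C=\tr\bigl(E'\,D\psi(G)[E]\bigr)=-\int\tr(ER_GE'R_G)\,w\,d\omega .
\end{equation}

\begin{prop}\label{abstract}
If $S+S^*\le0$, then (\ref{abs}) has exactly one solution $G\in\cH$. It is a real-analytic function of $(C,S)$, and $DF(G)$ has norm at most $\sin\theta$ with respect to $\|\cdot\|_C$.
\end{prop}
\begin{proof}
By (\ref{compare}), every stable solution satisfies $C_\psi(G)\le C$. For two of them, Lemma \ref{two} gives
\[
\|G_1-G_2\|_C^2=\langle F(G_1)-F(G_2),G_1-G_2\rangle_C\le\sin\theta\,\|G_1-G_2\|_C^2 ,
\]
so they coincide. The bound on $DF(G)$ follows in the same way from (\ref{HS}) and (\ref{DF}).

The set of data $\mathcal P=\{(C,S):C>0,\ S+S^*\le0\}$ is convex. Let $\mathcal P_0$ be the subset for which a stable solution exists. It contains $(\psi(1)I,0)$. As $\mathrm{Id}-DF(G)$ is invertible, the implicit function theorem shows that $\mathcal P_0$ is open in $\mathcal P$ and that the solution is analytic. To see that $\mathcal P_0$ is closed, it suffices to show that solutions stay in a compact subset of $\cH$ when the data stay in a compact subset of $\mathcal P$.

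By (\ref{eig}), the eigenvalues of $G$ satisfy $k|\lambda|\le|\psi(\lambda)|+K$. They are thus bounded, since $\gamma<1$. The real part of (\ref{eig}) then gives
\[
\|C\|\re\lambda\ge\re\psi(\lambda)\ge k|\lambda|^\gamma\ge k(\re\lambda)^\gamma ,
\]
so they lie in a compact subset of $\C_+$. Next, $\int_1^2|R_G|^2w\,d\omega\le\tr C$, so $\|R_G(\omega)\|\le K$ for some $\omega\in[1,2]$. Comparing singular values,
\begin{equation}\label{sing}
\|G+i\omega\|\le|\det(G+i\omega)|\,\|R_G(\omega)\|^{d-1}\le K .
\end{equation}
This proves the compactness, and so $\mathcal P_0=\mathcal P$.
\end{proof}

\subsection{Existence and uniqueness}

The symmetric part of $S_T$ has the wrong sign for Proposition \ref{abstract}. We compensate by subtracting a constant from both sides of the equation.

\begin{thm}\label{fixedT}
Let $T>0$, $C>0$ and $S+S^*\le\xi T^{2H-1}I$. Suppose that $H\le\frac12$ and $0\le\xi<1$, or that $H>\frac12$ and $\xi=0$. Then $GC+S=\psi_T(G^*)$ has exactly one stable solution $\widehat G$, which is real-analytic in $(C,S)$. At $\widehat G$, the derivative of $G\mapsto(\psi_T(G^*)-S)C^{-1}$ has $\|\cdot\|_C$-norm at most
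\[
\rho_\xi=\frac{|\cos\pi H|}{\sqrt{\cos^2\pi H+(1-\xi)^2\sin^2\pi H}}<1 .
\]
In particular, for $\frac14<H\le\frac12$, equation (\ref{main}) has exactly one stable solution, almost surely on the event $\{|X_T|<T^H\}$.
\end{thm}
\begin{proof}
Put $p=\frac\xi2T^{2H-1}$. By Lemma \ref{fejer}, $\psi_T-p\in\cS_\theta$ with $\sin\theta=\rho_\xi$. Apply Proposition \ref{abstract} to $\psi_T-p$ and $S-pI$, which define the same equation and the same map. For the last claim, take $\xi=|X_T|^2/T^{2H}$ and use (\ref{sym}).
\end{proof}

Since $X_T$ is Gaussian with bounded mean and covariance, the exceptional event has probability at most $K\exp(-kT^{2H})$. Off this event the solution is a continuous function of $(C_T,S_T)$, hence of the geometric rough path in the $p$-variation distance. If $S_T$ is replaced by its skew part, the theorem applies with $\xi=0$ for every $H>\frac14$, and no condition on $X_T$ is needed.

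\begin{rem}
The threshold $T^H$ cannot be raised. Let $d=1$, $x_0=0$, $H<\frac12$ and $|X_T|>T^H$, so that $S_T>\psi_T(0)$. The function $x\mapsto(\psi_T(x)-S_T)/x$ tends to $-\infty$ at $0^+$, is positive for large $x$, and tends to $0$ at infinity. Its maximum $M$ is thus finite and positive, and it is convex, hence continuous, in $S_T$. Equation (\ref{main}) has no positive solution if $C_T>M$, and at least two if $C_T<M$. The law of $X$ has full support among continuous paths starting at $0$. So for every $T$ and $\varepsilon>0$, each case has positive probability within $\{T^H<|X_T|<T^H+\varepsilon\}$.
\end{rem}

\subsection{A scheme that needs no initial guess}

For $S=0$ the equation decouples. If $C=O\diag(c_j)O^*$ with $O$ orthogonal, the stable solution is $G_0=O\diag(x_j)O^*$, where $x_j$ is the unique positive root of $c_jx=\psi_T(x)$.

\begin{prop}\label{scheme}
Under the assumptions of Theorem \ref{fixedT}, start from this $G_0$ and set
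\[
G_{j+1}=\bigl(\psi_T(G_j^*)-s_{j+1}S\bigr)C^{-1},\qquad s_j=\min(1,j/N).
\]
If $N$ is large enough, depending on $H,T,C,S$, then all $G_j$ are stable and
\[
\limsup_{j\to\infty}|G_j-\widehat G|^{1/j}\le\rho_\xi .
\]
\end{prop}
\begin{proof}
The data $(C,sS)$, $0\le s\le1$, satisfy the same assumptions. Their solutions form a continuous curve $G(s)$. The derivative of the iteration map does not depend on $s$. Fix $\rho'\in(\rho_\xi,1)$. By compactness there is $r>0$ such that the closed $\|\cdot\|_C$-balls of radius $r$ about the $G(s)$ lie in $\cH$, and the derivative has norm at most $\rho'$ on them.

Take $N$ so large that $\|G(s)-G(s')\|_C\le(1-\rho')r$ for $|s-s'|\le1/N$. If $\|G_j-G(s_j)\|_C\le\rho'r$, then $\|G_j-G(s_{j+1})\|_C\le r$, whence $\|G_{j+1}-G(s_{j+1})\|_C\le\rho'r$. By induction this holds for all $j$. For $j\ge N$ we iterate a contraction with fixed point $\widehat G$, and the bound on its derivative at $\widehat G$ gives the rate.
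\end{proof}

\section{Long time behaviour of the iteration}\label{s4}

\subsection{Covariance and mean L\'evy area as coordinates}

For $\Gamma\in\cH$, the stationary solution $Z_t=\int_{-\infty}^te^{-\Gamma(t-s)}dB_s$ has covariance function
\[
r(t)=\E Z_tZ_0^*=\int e^{i\omega t}f(\omega)d\omega,\qquad f=R_\Gamma R_\Gamma^*\,w_\infty .
\]
We have $|f|\le Kg$ with $g(\omega)=|\omega|^\alpha/(1+\omega^2)$. The odd part $f_{\rm o}$ of $f$ is $O(|\omega|^{\alpha-3})$ at infinity. Define
\begin{equation}\label{CA}
C(\Gamma)=\int f\,d\omega,\qquad A(\Gamma)=\int i\omega f_{\rm o}\,d\omega=\psi_\infty(\Gamma^*)-\Gamma C(\Gamma).
\end{equation}
The last equality follows from $(\Gamma+i\omega)R_\Gamma R_\Gamma^*=R_\Gamma^*$ and (\ref{rep}). By Lemma \ref{lyap}, $A(\Gamma)$ is skew-symmetric. Lemma \ref{lln} will identify it with the mean area per unit time.

\begin{cor}\label{diffeo}
For every $H\in(0,1)$, the map $\Gamma\mapsto(C(\Gamma),A(\Gamma))$ is a real-analytic diffeomorphism from $\cH$ onto $\{(C,A):C>0,\ A^*=-A\}$.
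\end{cor}
\begin{proof}
The map is analytic by the Lyapunov equation in Lemma \ref{lyap}. By (\ref{CA}) and (\ref{compare}), $\Gamma$ is mapped to $(C,A)$ if and only if $\Gamma C+A=\psi_\infty(\Gamma^*)$. Now use Proposition \ref{abstract}.
\end{proof}

Thus the drifts sharing a given stationary marginal law form a manifold of dimension $d(d-1)/2$, and the mean area is a global coordinate on it.

\subsection{The sharp rate}

Fix $\Gamma\in\cH$, write $C=C(\Gamma)$ and $A=A(\Gamma)$, and let
\[
F_\infty(G)=(\psi_\infty(G^*)-A)C^{-1}.
\]
Let $\rho(\Gamma)$ be the spectral radius of $DF_\infty(\Gamma)$. By self-adjointness it equals the $\|\cdot\|_C$-norm of this operator.

\begin{thm}\label{rate}
Let $H\in(0,1)$. If $\Gamma\in\cH$ is symmetric, then $\rho(\Gamma)=|1-2H|$. In general,
\[
\sup_{d\ge1}\ \sup_{\Gamma\in\cH}\rho(\Gamma)=|\cos\pi H| .
\]
The supremum is unchanged if $\Gamma$ is restricted to matrices $\Sigma^{-1}\Lambda\Sigma$ with $\Lambda$ positive and diagonal.
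\end{thm}
\begin{proof}
The upper bound is Proposition \ref{abstract} with $\theta=\theta_H$. For $\lambda,\mu>0$ and $u=\frac12\log(\lambda/\mu)$, we have
\begin{equation}\label{kernels}
\frac{\psi_\infty(\lambda)-\psi_\infty(\mu)}{\lambda-\mu}=\frac{c}{(\lambda\mu)^H}\frac{\sinh\alpha u}{\sinh u},\qquad
\frac{\psi_\infty(\lambda)+\psi_\infty(\mu)}{\lambda+\mu}=\frac{c}{(\lambda\mu)^H}\frac{\cosh\alpha u}{\cosh u},
\end{equation}
the first being extended by continuity to $\lambda=\mu$. For $\Lambda=\diag(\lambda_j)$, the derivative $D\psi_\infty(\Lambda)$ multiplies the $(j,l)$ entry by the first quotient at $(\lambda_j,\lambda_l)$. Let $u_{jl}$ be the corresponding value of $u$.

If $\Gamma$ is symmetric, we may assume $\Gamma=\Lambda$, and then $C=c\Lambda^{-2H}$. With $e_{jl}=\sqrt c\,\lambda_l^{-H}E_{jl}$, formula (\ref{DF}) gives
\[
\langle DF_\infty(\Gamma)E,E\rangle_C=\sum_{j,l}\frac{\sinh\alpha u_{jl}}{\sinh u_{jl}}\,e_{jl}e_{lj},\qquad \|E\|_C^2=\sum_{j,l}e_{jl}^2 .
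\]
The coefficients have modulus at most $|\alpha|$, and equal $\alpha$ when $j=l$. Hence $\rho(\Gamma)=|\alpha|$.

For the lower bound we let the noise become almost one dimensional. Fix $\delta,\varepsilon>0$ and take
\[
\lambda_j=e^{2j\delta},\quad a=(\lambda_j^H)_{j\le d},\quad v=(1,\dots,1)^*,\quad Q=vv^*+\varepsilon I,\quad\Sigma=Q^{1/2}.
\]
Put $\Gamma=\Sigma^{-1}\Lambda\Sigma$ and $E=\Sigma^{-1}va^*\Sigma$. By (\ref{DF}) and invariance of the trace under similarity,
\[
\langle DF_\infty(\Gamma)E,E\rangle_C=c\sum_{j,l}\frac{\sinh\alpha(j-l)\delta}{\sinh(j-l)\delta}.
\]
We have $\Sigma C\Sigma=\int R_\Lambda QR_\Lambda^*w_\infty\,d\omega$. By partial fractions and (\ref{rep}), its $(j,l)$ entry is $Q_{jl}$ times the second quotient in (\ref{kernels}). Also $|\Sigma^{-1}v|^2=d/(d+\varepsilon)$. Therefore
\[
\|E\|_C^2=|\Sigma^{-1}v|^2\,a^*\Sigma C\Sigma a\longrightarrow c\sum_{j,l}\frac{\cosh\alpha(j-l)\delta}{\cosh(j-l)\delta}\qquad(\varepsilon\to0).
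\]
Divide both sums by $d$, let $d\to\infty$, and then let $\delta\to0$. The summands decay exponentially in $|j-l|\delta$, so the Rayleigh quotient tends to
\[
\int\frac{\sinh\alpha u}{\sinh u}du\Big/\int\frac{\cosh\alpha u}{\cosh u}du=\frac{\pi\tan(\pi\alpha/2)}{\pi/\cos(\pi\alpha/2)}=\cos\pi H .\qedhere
\]
\end{proof}

\subsection{Distant starting points}

\begin{thm}\label{normal}
Let $\Gamma\in\cH$ satisfy $\Gamma\Gamma^*=\Gamma^*\Gamma$. Then the iterates $F_\infty^j(G)$ are stable and converge to $\Gamma$, locally uniformly on $\{G:G+G^*>0\}$.
\end{thm}
\begin{proof}
For $P>0$ let $\cA_P$ be the convex open set of \emph{complex} matrices with $GP+PG^*>0$. Such matrices have spectrum in $\C_+$, and by (\ref{rep}),
\begin{equation}\label{accr}
\psi_\infty(G)P+P\psi_\infty(G)^*=\int R_G(GP+PG^*)R_G^*\,w_\infty\,d\omega>0 .
\end{equation}
Extend $F=F_\infty$ to complex matrices by the same formula, so that it is antiholomorphic. Since $\Gamma$ is normal, (\ref{CA}) shows that $A$ and $C$ commute. Hence
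\begin{align*}
F(G)C+CF(G)^*&=\psi_\infty(G)+\psi_\infty(G)^*,\\
F(G)+F(G)^*&=C^{-1}\bigl(\psi_\infty(G)C+C\psi_\infty(G)^*\bigr)C^{-1}.
\end{align*}
By (\ref{accr}), $F$ maps $\cA_I$ into $\cA_C$ and $\cA_C$ into $\cA_I$. So $F^2$ is a holomorphic self-map of $\cA_I$, and it fixes $\Gamma\in\cA_I$.

The derivative of $F^2$ at $\Gamma$ is the complexification of the square of the real operator $DF_\infty(\Gamma)$. It has spectral radius $\rho(\Gamma)^2<1$, so $F^{2j}\to\Gamma$ on a complex neighbourhood of $\Gamma$. The holomorphic maps $(I+F^{2j})^{-1}$ have norm at most $1$ on $\cA_I$. By Vitali's theorem they converge to $(I+\Gamma)^{-1}$ locally uniformly on $\cA_I$. The odd iterates follow by continuity.
\end{proof}

Without normality the conclusion can fail, which is the reason for Proposition \ref{scheme}.

\begin{prop}\label{fail}
For each $H<\frac12$ there is a stable $2\times2$ matrix $\Gamma$ for which $F_\infty^2(I)$ has a negative eigenvalue.
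\end{prop}
\begin{proof}
Let $G_1=\left(\begin{smallmatrix}\lambda&b\\0&\lambda\end{smallmatrix}\right)$ with $\lambda>0$. Let $C>0$ solve $G_1C+CG_1^*=2cI$. Then $C_{22}=c/\lambda$ and $C_{12}=-cb/(2\lambda^2)$, so
\[
A:=cI-G_1C=\frac{cb}{2\lambda}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
By Corollary \ref{diffeo}, $(C,A)$ comes from some $\Gamma\in\cH$. By construction $F_\infty(I)=G_1$, and
\[
\det\bigl(\psi_\infty(G_1^*)-A\bigr)=c^2\Bigl(\lambda^{2\alpha}-\frac{b^2(2\alpha\lambda^\alpha-1)}{4\lambda^2}\Bigr).
\]
Choose $\lambda$ with $2\alpha\lambda^\alpha>1$, and then $b$ large. Then $\det F_\infty(G_1)<0$.
\end{proof}

\section{Self-consistent estimators}\label{s5}

\subsection{Strong consistency}

We begin with a deterministic statement, which will also serve for discrete data.

\begin{prop}\label{det}
Let $H\in(0,1)$, $\Gamma\in\cH$ and $\rho(\Gamma)<\rho'<1$. Let $(C_T,S_T)$ be any data, with $C_T$ symmetric, such that as $T\to\infty$, possibly along a sequence,
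\begin{equation}\label{hyp}
C_T\to C=C(\Gamma),\qquad S_T\to A(\Gamma),\qquad T^{1-2H}\|S_T+S_T^*\|\to0 .
\end{equation}
Then there is a closed $\|\cdot\|_C$-ball $\mathcal B\subset\cH$ about $\Gamma$ such that, for all large $T$, $F_T$ is a $\rho'$-contraction of $\mathcal B$ into itself. Its fixed point $\widehat\Gamma_T$ is the only fixed point of $F_T$ in $\cH$, and $\widehat\Gamma_T\to\Gamma$.
\end{prop}
\begin{proof}
By Lemma \ref{fejer}(i) and the Cauchy formula for matrix functions, $F_T\to F_\infty$ and $DF_T\to DF_\infty$ locally uniformly on $\cH$. This gives $\mathcal B$ and the contraction, and
\[
(1-\rho')\|\widehat\Gamma_T-\Gamma\|_C\le\|F_T(\Gamma)-\Gamma\|_C\to0 .
\]
For $H\le\frac12$, uniqueness in $\cH$ follows from Theorem \ref{fixedT}.

Let $H>\frac12$, and let $G_T$ be any stable fixed points along a sequence $T\to\infty$. It suffices to show that $G_T\to\Gamma$. By (\ref{eig}) and the upper bound in Lemma \ref{fejer}(iii), the eigenvalues of $G_T$ are bounded. Since $S_T+S_T^*\to0$, the real part of (\ref{eig}) and the lower bound in that lemma give $\re\lambda\ge k$ for large $T$. Thus $|\det(G_T+i\omega)|$ is comparable to $(1+|\omega|)^d$, uniformly in $T$.

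The entries of $R=R_{G_T}$ are polynomials of degree less than $d$ divided by this determinant. Equivalence of norms on such polynomials gives $\int|R|^2d\omega\le K\int_1^2|R|^2d\omega$. Taking traces in (\ref{compare}), we obtain
\[
\tr C_T\ge\bigl(k-K\|S_T+S_T^*\|\bigr)\int_1^2|R|^2d\omega .
\]
As in (\ref{sing}), $(G_T)$ is relatively compact in $\cH$. Every limit point is fixed by $F_\infty$, so it equals $\Gamma$ by Proposition \ref{abstract}.
\end{proof}

For symmetric $\Gamma$ we have $A(\Gamma)=0$, so the next lemma extends \cite[Theorem 3.13]{QX}.

\begin{lem}\label{lln}
Let $H>\frac14$ and $\Gamma\in\cH$. The statistics in (\ref{main}) satisfy (\ref{hyp}) almost surely. Replacing $X$ by $Z$ changes them by $O(1/T)$, almost surely.
\end{lem}
\begin{proof}
The variables $\sup_{n\le t\le n+1}|Z_t|$ are identically distributed and have all moments. By the Borel-Cantelli lemma, $|Z_t|=o(t^\varepsilon)$ almost surely for every $\varepsilon>0$. The difference $Y_t=X_t-Z_t=e^{-\Gamma t}(x_0-Z_0)$ and its derivative decay exponentially. With (\ref{sym}) this gives the third condition in (\ref{hyp}). It also shows that $\int_0^T(XX^*-ZZ^*)dt$ is bounded in $T$, as is
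\[
\int_0^T(\circ dX)X^*-\int_0^T(\circ dZ)Z^*=\bigl[ZY^*\bigr]_0^T+\int_0^T(\dot YX^*-Z\dot Y^*)dt .
\]

Both $\int_0^tZZ^*ds$ and $\int_0^t(\circ dZ)Z^*$ are additive functionals of the increments of a two-sided fBM, with integrable suprema over $t\in[0,1]$. The unit time shift of these increments is mixing. By Birkhoff's theorem, the time averages converge almost surely to the means at $t=1$. The first mean is $C(\Gamma)$.

For the second, fix an even, smooth, compactly supported probability density $\eta$. Let $Z^\varepsilon$ be the convolution of $Z$ with $\varepsilon^{-1}\eta(\cdot/\varepsilon)$, and let $m_\varepsilon(\omega)=\widehat\eta(\varepsilon\omega)\in[-1,1]$. The mean is
\[
\lim_{\varepsilon\to0}\E\,\dot Z_0^\varepsilon(Z_0^\varepsilon)^*=\lim_{\varepsilon\to0}\int i\omega\,m_\varepsilon^2f_{\rm o}\,d\omega=A(\Gamma).\qedhere
\]
\end{proof}

From now on, $\widehat\Gamma_T$ denotes the stable solution of (\ref{main}) when there is exactly one, and $I$ otherwise.

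\begin{thm}\label{consistent}
Let $H\in(\frac14,1)$, $\Gamma\in\cH$ and $\rho(\Gamma)<\rho'<1$. Almost surely the following hold.

\noindent(i) For all large $T$, equation (\ref{main}) has exactly one stable solution, and $\widehat\Gamma_T\to\Gamma$.

\noindent(ii) For all large $T$, $F_T$ is a $\rho'$-contraction of a fixed ball about $\Gamma$, and
\[
\frac{\|\widetilde\Gamma_T-\Gamma\|_C}{1+\rho'}\le\|\widehat\Gamma_T-\Gamma\|_C\le\frac{\|\widetilde\Gamma_T-\Gamma\|_C}{1-\rho'} .
\]
(iii) If $\Gamma$ is normal and $\mathcal K\subset\{G:G+G^*>0\}$ is compact, then for all large $T$ we have $F_T^j\to\widehat\Gamma_T$ uniformly on $\mathcal K$ as $j\to\infty$.
\end{thm}
\begin{proof}
Parts (i) and (ii) follow from Lemma \ref{lln} and Proposition \ref{det}, because $\widehat\Gamma_T-\widetilde\Gamma_T=F_T(\widehat\Gamma_T)-F_T(\Gamma)$. For (iii), Theorem \ref{normal} gives $j$ such that $F_\infty^j(\mathcal K)$ lies in the interior of $\mathcal B$. The earlier images of $\mathcal K$ are compact subsets of $\cH$. So $F_T^j(\mathcal K)\subset\mathcal B$ for large $T$.
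\end{proof}

By Theorem \ref{rate}, not knowing the drift in the It\^o correction thus multiplies the error by at most $1/(1-|\cos\pi H|)$ in the limit. In the range $\frac13<H\le\frac12$ of \cite{QX}, this factor is less than $2$ in every dimension.

\subsection{Asymptotic normality}

Let $N_E=\frac12(ER_\Gamma+R_\Gamma^*E^*)$. For $\frac14<H<\frac34$, define self-adjoint operators $J_1,J_2$ on $\R^{d\times d}$, with the Hilbert-Schmidt inner product, by
\[
\tr\bigl(E^*J_j(E)\bigr)=\int|N_E|^2\,w_\infty^j\,d\omega,\qquad j=1,2 .
\]

\begin{lem}\label{quad}
Let $\frac14<H<\frac34$, let $U$ be symmetric and let $V$ be skew-symmetric. Put $q(\omega)=U+i\omega V^*$ and
\[
Q_T=\frac1T\int_0^T\bigl(Z_t^*UZ_t\,dt+Z_t^*V^*\circ dZ_t\bigr).
\]
Then $\sqrt T(Q_T-\E Q_T)$ converges in law to $N\bigl(0,4\pi\int\tr((qf)^2)d\omega\bigr)$.
\end{lem}
\begin{proof}
The assumption on $H$ says exactly that $g_1(\omega)=(1+|\omega|)g(\omega)$ is in $L^2$. Let $Q_T^\varepsilon$ be the same functional of $Z^\varepsilon$. It is the time average of a fixed quadratic form in the stationary Gaussian process $(Z^\varepsilon,\dot Z^\varepsilon)$, whose covariance function $r_\varepsilon$ is in $L^2$.

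Diagonalising, $\sqrt T(Q_T^\varepsilon-\E Q_T^\varepsilon)=\sum_j\kappa_j(\zeta_j^2-1)$ with independent standard normal $\zeta_j$. Young's inequality gives
\[
\max_j|\kappa_j|\le KT^{-1/2}\int_{-T}^T|r_\varepsilon(t)|dt\to0 .
\]
By Wick's formula and Plancherel's theorem, the variance tends to $4\pi\int m_\varepsilon^4\tr((qf)^2)d\omega$. Lyapunov's theorem now gives a normal limit for each $\varepsilon$. As $\varepsilon\to0$, these variances converge to the stated one.

It remains to remove $\varepsilon$ uniformly in $T$. Put $\mu_\varepsilon=m_\varepsilon(\omega)m_\varepsilon(\omega')$ and $\bar q=q(\frac{\omega+\omega'}2)$. Wick's formula gives
\[
T\Var(Q_T^\delta-Q_T^\varepsilon)=4\pi\iint\Phi_T(\omega-\omega')(\mu_\delta-\mu_\varepsilon)^2\tr\bigl(\bar qf(\omega)\bar qf(\omega')\bigr)d\omega\,d\omega' .
\]
The trace is bounded in modulus by $K(\omega-\omega')^2g(\omega)g(\omega')+Kg_1(\omega)g_1(\omega')$. Moreover $y^2\Phi_T(y)\le1/T$, and convolution with $\Phi_T$ is a contraction of $L^2$. Let $\delta\to0$ and use $|1-\mu_\varepsilon|\le|1-m_\varepsilon(\omega)|+|1-m_\varepsilon(\omega')|$. We obtain
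\[
\sup_{T\ge1}T\Var(Q_T-Q_T^\varepsilon)\le K\|(1-m_\varepsilon)^2g\|_{L^1}+K\|(1-m_\varepsilon)^2g_1\|_{L^2},
\]
which tends to zero with $\varepsilon$.
\end{proof}

\begin{thm}\label{clt}
Let $\frac14<H<\frac34$ and $\Gamma\in\cH$. Then $\sqrt T(\widehat\Gamma_T-\Gamma)$ converges in law to a centred Gaussian matrix with covariance operator $\pi J_1^{-1}J_2J_1^{-1}$.
\end{thm}
\begin{proof}
Let $\Xi_T=\Gamma(C_T-C)+(S_T-A)$. By (\ref{CA}) and Lemma \ref{fejer}(i),
\[
F_T(\Gamma)-\Gamma=-\bigl(\Xi_T+O(1/T)\bigr)C_T^{-1}.
\]
Define $L(E)=(E-DF_\infty(\Gamma)E)C$, which is invertible because $\rho(\Gamma)<1$. Since $\widehat\Gamma_T\to\Gamma$ and $DF_T\to DF_\infty$ locally uniformly, the fixed point equation gives, almost surely,
\[
\bigl(L+o(1)\bigr)(\widehat\Gamma_T-\Gamma)=-\Xi_T+O(1/T).
\]
By (\ref{DF}), $L$ is self-adjoint, and
\[
\tr(E^*L(E))=\int\bigl(|ER_\Gamma|^2+\re\tr((ER_\Gamma)^2)\bigr)w_\infty\,d\omega=2\int|N_E|^2w_\infty\,d\omega .
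\]
Thus $L=2J_1$.

Fix $E$, and take $U=\frac12(E^*\Gamma+\Gamma^*E)$ and $V=\frac12(E-E^*)$. The symmetric part of $S_T$ is $o(T^{-1/2})$. So Lemma \ref{lln} and its proof give $\tr(E^*\Xi_T)=Q_T-\E Q_T+o(T^{-1/2})$. Here
\[
q(\omega)=\tfrac12\bigl(E^*(\Gamma+i\omega)+(\Gamma+i\omega)^*E\bigr),\qquad R_\Gamma^*qR_\Gamma=N_E,
\]
and hence $\tr((qf)^2)=|N_E|^2w_\infty^2$. By Lemma \ref{quad} and the Cram\'er-Wold device, $\sqrt T\,\Xi_T$ is asymptotically normal with covariance $4\pi J_2$. The theorem follows.
\end{proof}

\begin{rem}
For $d=1$ the limiting equation reads $C=c\,G^{-2H}$, and we recover the limit law of the moment estimator of \cite{HN,HNZ}. We do not claim efficiency, and we prove no limit law for $H\ge\frac34$.
\end{rem}

\section{Self-consistent estimation from high-frequency samples}\label{s6}

The discrete estimator of \cite[Section 5]{QX} requires the second level of the It\^o rough path on each sampling interval. Here we use only the values $X_{jh}$, $0\le j\le n$. With $T=nh$, define
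\[
C^{(n)}=\frac1n\sum_{j=0}^{n-1}X_{jh}X_{jh}^*,\qquad
S^{(n)}=\frac1{2T}\sum_{j=0}^{n-1}(X_{(j+1)h}-X_{jh})(X_{(j+1)h}+X_{jh})^* .
\]
The matrix $S^{(n)}$ satisfies (\ref{sym}) exactly. So for every $H\le\frac12$, Theorem \ref{fixedT} and Proposition \ref{scheme} apply whenever $C^{(n)}>0$ and $|X_T|<T^H$. This includes $H\le\frac14$, where the canonical L\'evy area does not exist.

\begin{thm}\label{discrete}
Let $H\in(0,1)$, $\Gamma\in\cH$ and $h=n^{-\beta}$, where $0<\beta<1$ and $(2-4H)\beta<1$. Then conclusions (i)--(iii) of Theorem \ref{consistent} hold almost surely as $n\to\infty$, with $(C^{(n)},S^{(n)})$ in place of $(C_T,S_T)$.
\end{thm}
\begin{proof}
It suffices to check (\ref{hyp}). Its third condition follows as in Lemma \ref{lln}. As there, with summation by parts, we may replace $X$ by $Z$. Let $A^{(n)}$ be the skew part of $S^{(n)}$. Then
\[
\E C^{(n)}=C(\Gamma),\qquad \E A^{(n)}=\int i\,\frac{\sin\omega h}{h}f_{\rm o}\,d\omega\to A(\Gamma).
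\]
The centred entries belong to the second Wiener chaos, where all moments are equivalent. By the Borel-Cantelli lemma, it is enough to bound their variances by a negative power of $n$.

We have $|f'(\omega)|\le Kg(\omega)/|\omega|$. Splitting the Fourier integral at $|\omega|=1/|t|$ and integrating the outer part by parts gives $|r(t)|\le K(1+|t|)^{-\nu}$ for some $\nu\in(0,\frac12)$. By Wick's formula, each entry of $C^{(n)}$ has variance at most
\[
\frac Kn\sum_{|j|<n}|r(jh)|^2\le K(n^{-1}+T^{-2\nu}).
\]

For skew-symmetric $V$ we have $\tr(V^*A^{(n)})=T^{-1}\sum_jZ_{jh}^*V^*Z_{(j+1)h}$. By Wick's formula its variance is at most
\[
\frac K{T^2}\iint\frac{\sin^2(T(\omega-\omega')/2)}{\sin^2(h(\omega-\omega')/2)}\,\sin^2\frac{h(\omega+\omega')}2\,g(\omega)g(\omega')\,d\omega\,d\omega' .
\]
Now use
\[
\sin^2\frac{h(\omega+\omega')}2=\sin^2\frac{h(\omega-\omega')}2+\sin h\omega\,\sin h\omega' .
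\]
The first term contributes at most $KT^{-2}$. For the second, the kernel $h^2\sin^2(Ty/2)/\sin^2(hy/2)$ has period $2\pi/h$, and its integral over a period is $2\pi T$. For $|\omega|\le\pi/h$,
\[
\frac{|\sin h\omega|}h\sum_{l\in\mathbb Z}g\Bigl(\omega+\frac{2\pi l}h\Bigr)\le|\omega|\bigl(g(\omega)+Kh^{2-\alpha}\bigr)\le K(1+|\omega|)^{-2H}.
\]
Periodising and applying Young's inequality on the circle, we conclude that
\[
\Var\tr(V^*A^{(n)})\le\frac KT\int_0^{\pi/h}(1+\omega)^{-4H}d\omega .
\]
This is $O(n^{\beta-1}\log n)$ for $H\ge\frac14$ and $O(n^{(2-4H)\beta-1})$ for $H<\frac14$. Both are bounded by a negative power of $n$.
\end{proof}

\end{document}
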